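# Extreme Binary Classification: Optimal Safety Margins under a First-Order Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme Binary Classification asks for a classifier, trained on $N_1$ positive examples, whose false negative rate is $o(1/N_1)$. The guarantee of Gruffaz, Fawad and Nevalainen rests on three assumptions: a domain of attraction, fast convergence to the generalized Pareto limit, and access to an accurate tail estimator. We keep only the first. An explicit threshold, obtained by adding a weighted mean excess to the sample maximum, reaches any prescribed rate $\alpha=o(1/N_1)$ with any failure probability $\delta=e^{-o(N_1)}$. Heavy tails are allowed, provided that an upper bound on the tail index is given. The same threshold is valid in finite samples over a nonparametric class containing all log-concave distributions. We then determine, with its exact constant, the smallest margin that any threshold valid on this class can have as $\delta\to0$. Our threshold attains it without knowing the tail index.

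## 1 Introduction

In screening problems, a missed positive case can cost far more than a false alarm. One may then want a false negative rate $\alpha$ well below $1/N_1$, where $N_1$ is the number of positive training examples. The decision threshold must lie beyond the largest positive score, and the question is how far. A margin that is too small breaks the constraint, and one that is too large loses true negatives.

Gruffaz, Fawad and Nevalainen [1] named this problem *Extreme Binary Classification* and studied it with Extreme Value Theory (EVT). Their main theorem gives a rate $o(1/N_1)$ with high probability under three assumptions:

1. The positive scores are in a domain of attraction with index $\xi\le0$.
2. The excesses over $u$ are within $o(\mathbb P(U\ge u))$ of a generalized Pareto distribution (GPD).
3. A margin is available that covers a high quantile of this GPD.

The second assumption excludes the log-normal distribution, as they point out. They derive the third from a concentration inequality that is itself assumed. The theorem does not address how large the margin needs to be.

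**Contributions.**

- We remove the second and third assumptions and allow any $\xi$ below a chosen bound $\gamma\ge0$. The rate $o(1/N_1)$ is replaced by any target $\alpha=o(1/N_1)$ chosen by the user (Theorem 2(i)). Under a one-sided shape condition, the guarantee holds at an explicit sample size (Theorem 2(ii)).
- We find the asymptotically smallest margin compatible with that finite-sample guarantee, including its constant (Theorems 2(iii) and 3). The lower bound applies to every procedure and holds separately at each distribution.
- We show that the polynomial growth of our margin in $1/(N_1\alpha)$ cannot be avoided under the first assumption alone (Proposition 4). We also show that the explicit margin of [1] fails on log-normal scores (Proposition 5), so a different estimator is needed.

## 2 Methodology

We state the problem in Section 2.1 and discuss earlier work in Section 2.2. Section 2.3 gives the tail conditions, and Section 2.4 the results and the algorithm. The proofs are in Appendix A. We write $n=N_1$ and $[n]=\{1,\dots,n\}$.

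### 2.1 Extreme Binary Classification

Let $U_1,\dots,U_n$ be the scores of the positive examples. They are i.i.d. with distribution function $F$, and $\bar F=1-F$. We sort them in decreasing order, $U_{(1)}\ge\dots\ge U_{(n)}$. A *margin* is a statistic $\Delta$. It defines the classifier $g(x)=\mathbb 1(x\le U_{(1)}+\Delta)$, whose false negative rate is
$$\mathrm{FN}(\Delta)=\bar F(U_{(1)}+\Delta).$$
Given $\alpha\in(0,1/n]$ and $\delta\in(0,1)$, we require
$$\mathbb P\big(\mathrm{FN}(\Delta)\le\alpha\big)\ge1-\delta. \tag{1}$$
Whatever the distribution of the negative class, the true negative rate is nonincreasing in $\Delta$. We therefore look for the smallest margin satisfying (1). Throughout,
$$L=\log(1/\delta),\qquad \ell=L+\log(L+3).$$

### 2.2 Related works

**Threshold adaptation.** Rank-based methods such as the Neyman–Pearson umbrella algorithm [2] need no tail assumption. They require $(1-\alpha)^n\le\delta$, which fails when $n\alpha\to0$ and $\delta$ stays away from one.

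**Extreme quantiles.** Condition (1) asks for an upper confidence bound on an extreme quantile. The classical intervals are asymptotic, use a second-order condition, and restrict how small $\alpha$ may be [3, Chapter 4]. The intervals of Müller and Wang [4] need only a domain of attraction, but concern $\alpha=h/n$ with $h$ and $\delta$ fixed. The guarantee of extreme conformal prediction [5] presupposes a confidence interval with correct coverage. The recent bound of Park, Shin and Park [6] is calibrated by simulation on exact GPD tails.

**Shape constraints.** Hanson and Koopmans [7] obtained tolerance limits beyond the sample range for distributions with increasing hazard rate. Barlow and Proschan [8] developed such limits from linear combinations of order statistics. Their principle is to compare the data, by convexity, with a sample from a reference distribution, and Theorem 2(ii) uses it. What we add is a choice of weights and a calibration that make the resulting limit optimal, and the proof of this optimality. Worst-case bounds under monotone or convex tail densities are studied in [9, 10].

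**Optimality at high confidence.** Seeking the least conservative estimator under an exponential bound on the failure probability follows Van Parys, Mohajerin Esfahani and Kuhn [11]. The closest result in EVT is that of Gösgens, van Parys and Zwart [12]. For regularly varying tails, they prove that a rescaled Hill estimator of the tail index is optimal among scale-invariant functions of a given number of top order statistics. Our target is the quantile itself, light and bounded tails are included, and competitors may be arbitrary functions of the whole sample. We know of no earlier sharp constant for this problem, even for increasing hazard rates.

### 2.3 Background on Extreme Value Theory

Let $Q(p)=\inf\{x:\bar F(x)\le p\}$, so that $\bar F(x)\le p$ if and only if $x\ge Q(p)$. For $u>0$, set
$$z_\xi(u)=\int_u^1t^{-1-\xi}\,dt=\frac{u^{-\xi}-1}{\xi},\qquad z_0(u)=-\log u .$$

**Domains of attraction.** We write $F\in\mathcal D_\xi$ if the rescaled maximum converges to an extreme value distribution of index $\xi$. By [3, Theorem 1.1.6], this holds if and only if, for some positive function $a$,
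$$\lim_{p\to0}\frac{Q(pu)-Q(p)}{a(p)}=z_\xi(u)\qquad\text{for all }u>0. \tag{2}$$
The function $a$ is then regularly varying at $0$ with index $-\xi$. Potter's bounds [3, Appendix B] state that, for each $\epsilon>0$ and all sufficiently small $p$ and $pu$,
$$\Big|\log\frac{u^{\xi}a(pu)}{a(p)}\Big|\le\log2+\epsilon|\log u|. \tag{3}$$
The first assumption of [1] is the following.

**H1.** $F\in\mathcal D_\xi$ for some $\xi\le0$.

**A finite-sample counterpart.** A limit such as (2) says nothing at a given sample size. For statements that are uniform in $F$, we use the convex ordering of [7, 8] with a GPD of index $\gamma\ge0$ as reference. For $p_0\in(0,1]$, we write $F\in\mathcal C_\gamma(p_0)$ if there is a nondecreasing function $s\ge0$ such that
$$Q(p)-Q(p')=\int_p^{p'}s(v)\,v^{-1-\gamma}\,dv,\qquad 0<p<p'<p_0. \tag{4}$$
For a smooth positive density $f$, this means $(\bar F/f)'\le\gamma$ above $Q(p_0)$.

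These classes grow with $\gamma$. The class $\mathcal C_0(1)$ contains the distributions with increasing hazard rate, and hence all log-concave densities. Every distribution satisfying the von Mises condition $(\bar F/f)'\to\xi<\gamma$ belongs to some $\mathcal C_\gamma(p_0)$.

### 2.4 Extreme classification

Fix $\gamma\ge0$. Both the algorithm and the optimal constant come from one scalar equation. For a trial index $\zeta<\gamma$, let $m=m_\zeta\ge1$ solve
$$\int_0^1\frac{(1+\gamma)\,dv}{m+\gamma z_\zeta(v)}=1, \tag{5}$$
and define
$$w_\zeta(u)=1-u^{-1-\zeta}\int_0^u\frac{(1+\gamma)\,dv}{m_\zeta+\gamma z_\zeta(v)},\qquad W_\zeta=\int_0^1w_\zeta(u)\,du,\qquad J_\zeta=(\gamma-\zeta)W_\zeta .$$

**Lemma 1.** *Equation (5) has a unique solution $m_\zeta\ge1$. We have $0<w_\zeta<1$ on $(0,1)$, $m_\zeta=1+\gamma W_\zeta$ and $(1+\zeta)m_\zeta<1+\gamma$. The quantities $m_\zeta$, $w_\zeta(u)$, $W_\zeta$ and $J_\zeta$ are continuous in $\zeta$.*

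We measure margins along sequences $\alpha=\alpha_n$ and $\delta=\delta_n$ such that
$$\alpha\le1/n,\qquad L\to\infty,\qquad L/n\to0. \tag{6}$$
There is no lower bound on $\alpha$, and $\delta$ may tend to zero arbitrarily slowly. For $F\in\mathcal D_\xi$ with $\xi<\gamma$, define
$$\Delta_n^*=C^*(\xi,\gamma)\;a\!\Big(\frac Ln\Big)\,z_\gamma\!\Big(\frac{n\alpha}{L}\Big),\qquad C^*(\xi,\gamma)=\frac{m_\xi^{1+\gamma}}{J_\xi^{\gamma-\xi}}. \tag{7}$$

**Theorem 2.** *Let $\Delta$ be the margin (10) below, which depends only on the sample and on $\alpha,\delta,\gamma$.*

*(i) Let $F\in\mathcal D_\xi$ with $\xi<\gamma$. There is $\epsilon_F>0$, depending only on $F$ and $\gamma$, such that (1) holds whenever $\ell\le\epsilon_Fn$ and $n\alpha\le\epsilon_F\ell$. If $\xi<0$, then under the same conditions $\mathrm{FN}(\Delta)=0$ with probability at least $1-\delta$.*

*(ii) If $n\ge8\ell/p_0^2$, then (1) holds for every $F\in\mathcal C_\gamma(p_0)$ and every $\alpha\in(0,1/n]$.*

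*(iii) Let $F\in\mathcal D_\xi$ with $\xi<\gamma$, and assume (6). Then $\mathbb P(\Delta\le(1+\epsilon)\Delta_n^*)\to1$ for every $\epsilon>0$.*

Under **H1**, any $\gamma>0$ may be used. Part (i) then gives (1) for all large $n$ whenever $\alpha=o(1/n)$ and $\log(1/\delta)=o(n)$, fixed $\delta$ included. The conclusion of the main theorem of [1] therefore holds for an explicit margin under **H1** alone. Since $\mathbb E[\mathrm{FN}(\Delta)]\le\alpha+\delta$, the unconditional false negative probability can also be made smaller than any prescribed sequence $e^{-o(n)}$.

Parts (i) and (ii) could be met by a uselessly large margin. The next theorem shows that the margin in (iii) cannot be reduced by any fixed fraction.

**Theorem 3.** *Assume (6). Let $\Delta_n'$ be any margins such that, for all large $n$, (1) holds for every distribution in $\mathcal C_\gamma(p_0)$. They may use independent extra data, such as the negative sample. Then, for every $\xi<\gamma$, every $F\in\mathcal C_\gamma(p_0)\cap\mathcal D_\xi$ and every $\epsilon>0$,*
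$$\mathbb P_F\big(\Delta_n'\ge(1-\epsilon)\Delta_n^*\big)\to1 .$$
*In particular, $\Delta/\Delta_n^*\to1$ in probability at each such $F$.*

A competitor may be tuned to the particular $F$ in Theorem 3. Not knowing $\xi$, $a$ or $p_0$ thus costs nothing at first order.

For $\gamma>0$, our margin grows like $(n\alpha)^{-\gamma}$. Under **H1** the exponent can be as small as we like. Some positive power is necessary, even if validity is only required for each fixed $F$.

**Proposition 4.** *Let $r_n=1/(n\alpha_n)\to\infty$. Suppose that margins $\Delta_n'$ satisfy $\mathbb P_F(\Delta_n'\le r_n^\epsilon)\to1$ for every $\epsilon>0$ and every $F$ that is exactly exponential beyond some point. Then there is $F\in\mathcal D_0$ such that*
$$\limsup_{n\to\infty}\mathbb P_F\big(\mathrm{FN}(\Delta_n')>\alpha_n\big)=1.$$

**One dimensional algorithm.** For a trial index $\zeta<\gamma$, let $K=K_\zeta=\lceil\ell/J_\zeta\rceil+1$. For $i\in[K-1]$, put
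$$u_i=\frac iK,\qquad w_i=w_\zeta(u_i),\qquad c_i=u_i^{1+\zeta}w_i .$$
Put also $\Omega=\sum_{i<K}w_i$, and $\mu_i=\gamma\sum_{j<i}w_j$ for $i\in[K]$. The weighted mean excess is
$$S_\zeta=\sum_{i<K}c_i\,\big(U_{(i)}-U_{(i+1)}\big). \tag{8}$$
Weights proportional to $i$ would give the ordinary mean excess used in [1]. The multiplier of $S_\zeta$ is the deterministic number
$$\eta_\zeta=\frac{e\,(e^\ell B)^{1/\Omega}}{\Omega\,\ell^\gamma},\qquad B=\frac{\Gamma(K+\gamma\Omega)}{\Gamma(K)}\prod_{i<K}B_i,\qquad B_i=i\Big(\frac{1-w_i}{i+\mu_i}\Big)^{1-w_i}u_i^{-(1+\zeta)w_i}. \tag{9}$$
With $\nu=\lfloor\log_4(1+L)\rfloor$, the trial indices form the grid
$$\Xi=\big\{\zeta=\gamma-j2^{-\nu}:\ j\in[4^\nu],\ K_\zeta\le\sqrt{n\ell}\big\}.$$
Finally, let $k=\lceil\ell\rceil$ and $\rho=z_\gamma(n\alpha/\ell)$, and set
$$\Delta=\rho\,\max\Big\{\min_{\zeta\in\Xi}\eta_\zeta S_\zeta,\ \ \frac{U_{(k)}-U_{(15k)}}{\log(e+\rho)}\Big\}. \tag{10}$$
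We take $\Delta=+\infty$ if $\Xi$ is empty or $15k>n$.

The first term in (10) gives the finite-sample guarantee and the sharp constant. The second is asymptotically negligible compared with $\Delta_n^*$. It protects against irregular tails that satisfy (2) but not (4).

**Multidimensional algorithm.** Apply (10), with levels $\alpha/(2d)$ and $\delta/(2d)$, to each of the $d$ features and to its opposite. Predict $1$ inside the resulting box. If these $2d$ marginals belong to $\mathcal C_\gamma(p_0)$, Theorem 2(ii) and a union bound give a false negative rate at most $\alpha$ with probability at least $1-\delta$, once $n$ exceeds a constant times $p_0^{-2}\log(2d/\delta)$. Discarding features only enlarges the box, so the guarantee survives any data-driven feature selection, including the permutation test of [1].

**Complexity.** The weights and multipliers do not depend on the data. Given them, the algorithm needs one sort and $O((1+L)\sqrt{n\ell})$ further operations.

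## 3 Examples

**Exponential scores.** Here $\xi=0$ and $a$ is constant. For $\gamma>0$ we have $J_0=m_0-1$ and $C^*(0,\gamma)=m_0^{1+\gamma}(m_0-1)^{-\gamma}$. The explicit margin of [1] has order $\log n$, and the proof there certifies a rate of order $1/(n\log n)$. With $\alpha=1/(n\log n)$ and $\delta=1/\log n$, our margin has order $(\log n\,\log\log n)^\gamma$. This is smaller for every $\gamma\in(0,1)$.

**Bounded scores.** For $\gamma=0$, the setting of [7], we get $m_\xi=1$, $w_\xi(u)=1-u^{-\xi}$ and
$$C^*(\xi,0)=\Big(\frac{\xi^2}{1-\xi}\Big)^{\xi},\qquad\xi<0 .$$
For the uniform distribution on $[0,1]$, the optimal margin is $\Delta_n^*=2\frac Ln\log\frac{L}{n\alpha}$.

**Log-normal scores.** Theorems 2 and 3 apply for every $\gamma>0$ and small enough $p_0$. The explicit margin of [1] is at most a constant times $(\hat\beta+1)\log n$, where $\hat\beta$ is the mean excess of the $\lfloor\sqrt n\rfloor+1$ largest observations. Asymptotically, it does no better than a zero margin.

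**Proposition 5.** *Let $F$ be standard log-normal, and let $0\le\Delta_n'\le C(\hat\beta+1)\log n$ for a constant $C$. Then $n\,\mathrm{FN}(\Delta_n')$ converges in distribution to a standard exponential variable.*

**Limitations.** The score must be fixed, or learned on independent data. The constant $\epsilon_F$ depends on the unknown distribution. Exact optimality is proved for $\delta\to0$ and among procedures valid on $\mathcal C_\gamma(p_0)$, and we do not claim it for fixed $\delta$. We report no numerical experiments.

## 4 Conclusion

Extreme Binary Classification can be solved under a domain of attraction condition and an upper bound $\gamma$ on the tail index, with no rate of convergence. Among thresholds valid in finite samples on $\mathcal C_\gamma(p_0)$, the asymptotically smallest margin is (7), and the margin (10) attains it.

## Appendix A. Proofs

We write $U_{(i)}=Q(P_i)$, where $P_1<\dots<P_n$ are the order statistics of $n$ independent uniform variables on $(0,1)$. The letter $C$ denotes constants that do not depend on $n$, $\alpha$ or $\delta$.

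We first record some bounds for $F\in\mathcal D_\xi$ with $\xi<\gamma$. For fixed $\beta>\xi$ and $H>1$, (2) and (3) give, for small $p$,
$$Q(pu/H)-Q(Hpu)\le C\,a(p)\,u^{-\beta},\qquad 0<u\le1. \tag{11}$$
Choose $\beta_0\in(\xi,\gamma)$, with $\beta_0<0$ if $\xi<0$, and let $\theta=\max(\beta_0,0)$. Summing (11), with $\beta=\beta_0$ and $H=2$, over dyadic values of $u$ gives, for small $p$,
$$Q(pu)-Q(p)\le C\,a(p)\,u^{-\theta},\qquad 0<u\le1. \tag{12}$$
Either $\theta<\gamma$ or $\theta=\gamma=0$. In both cases,
$$r^\theta=o\Big(\frac{z_\gamma(1/r)}{\log(e+z_\gamma(1/r))}\Big)\qquad\text{as }r\to\infty. \tag{13}$$

### A.1 Proof of Lemma 1

We drop the index $\zeta$ from $m,w,W,J$, and write
$$y(u)=m+\gamma z_\zeta(u),\qquad R(u)=\int_0^u\frac{1+\gamma}{y(v)}\,dv,\qquad\text{so that}\quad 1-w(u)=u^{-1-\zeta}R(u).$$

**The solution $m$.** If $\gamma=0$, then $m=1$ and $(1+\zeta)m<1$. Let $\gamma>0$. The left side $I(m)$ of (5) is jointly continuous in $(m,\zeta)$ and strictly decreases to $0$ in $m$. Since $z_\zeta<z_\gamma$ on $(0,1)$, we have $I(1)>\int_0^1(1+\gamma)v^\gamma dv=1$. So the solution exists, is unique and is continuous in $\zeta$.

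The bound $(1+\zeta)m<1+\gamma$ is trivial for $\zeta\le-1$. For $\zeta>-1$, put $\bar m=(1+\gamma)/(1+\zeta)$. Then $\gamma>\bar m\zeta$, so $\bar m+\gamma z_\zeta(v)>\bar m v^{-\zeta}$ on $(0,1)$. Hence $I(\bar m)<\int_0^1(1+\zeta)v^\zeta dv=1$, and $m<\bar m$.

**Positivity of the weights.** Clearly $w<1$. Let $c(u)=u^{1+\zeta}w(u)=u^{1+\zeta}-R(u)$. Using $u^{-\zeta}=1+\zeta z_\zeta(u)$, we get
$$u^{-\zeta}y(u)\,c'(u)=(1+\zeta)m-(1+\gamma)+(\gamma-\zeta)z_\zeta(u).$$
The right side is strictly decreasing in $u$ and negative at $u=1$. So $c$ is strictly decreasing, or strictly increasing and then strictly decreasing. Since $c(0+)\ge0$ and $c(1)=0$, we have $c>0$ on $(0,1)$. The remaining continuity claims follow by dominated convergence.

**Three identities.** We have $(yR)'=1+\gamma-\gamma u^{-1-\zeta}R=1+\gamma w$. Also $0\le y(u)R(u)\le(1+\gamma)u$, because $y$ is nonincreasing. Therefore
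$$y(u)R(u)=u+\gamma\int_0^uw(v)\,dv. \tag{14}$$
At $u=1$ this gives $m=1+\gamma W$, which completes the proof of the lemma.

Two more identities will be needed. By Fubini's theorem, $1-W=\int_0^1(1+\gamma)z_\zeta(v)/y(v)\,dv$. Together with (5), this gives
$$\int_0^1\frac{(1+\gamma)\,t^{-\zeta}}{y(t)}\,dt=1+\zeta(1-W). \tag{15}$$
Next, $\log(y(u)/m)=\int_u^1\gamma t^{-1-\zeta}/y(t)\,dt$, and (14) gives $\gamma\int_0^t(1-w)=(1+\gamma)t-y(t)R(t)$. Fubini's theorem and (15) yield
$$\int_0^1(1-w)\log\frac ym\,du=\int_0^1\Big(\frac{(1+\gamma)t^{-\zeta}}{y(t)}-t^{-1-\zeta}R(t)\Big)dt=\zeta+(1-\zeta)W. \tag{16}$$
∎

### A.2 Proof of Theorem 2

We first prove three lemmas. The first shows that the multiplier $\eta_\zeta$ is large enough.

**Lemma 6.** *Let $K=K_\zeta\le n$ and $\Pi_\zeta=\sum_{i<K}c_i\big(z_\gamma(P_i)-z_\gamma(P_{i+1})\big)$. Then $\mathbb P\big(\eta_\zeta\Pi_\zeta<(n/\ell)^\gamma\big)\le e^{-\ell}$.*

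*Proof.* By Rényi's representation [13], $E_i=i\log(P_{i+1}/P_i)$ is standard exponential and independent of $(P_{i+1},\dots,P_n)$. Moreover $z_\gamma(P_i)-z_\gamma(P_{i+1})\ge P_{i+1}^{-\gamma}E_i/i$. For $t>0$, it follows that
$$\mathbb E\Big[P_i^{\mu_i}e^{-tc_i(z_\gamma(P_i)-z_\gamma(P_{i+1}))}\,\Big|\,P_{i+1},\dots,P_n\Big]\le\frac{i\,P_{i+1}^{\mu_i}}{i+\mu_i+tc_iP_{i+1}^{-\gamma}}\le t^{-w_i}B_i\,P_{i+1}^{\mu_{i+1}} .$$
The last step applies the weighted arithmetic–geometric mean inequality
$$x+x'\ge\Big(\frac{x}{1-w_i}\Big)^{1-w_i}\Big(\frac{x'}{w_i}\Big)^{w_i}$$
to $x=i+\mu_i$ and $x'=tc_iP_{i+1}^{-\gamma}$.

Since $\mu_1=0$ and $\mu_K=\gamma\Omega$, using this bound for $i=1,\dots,K-1$ in turn gives
$$\mathbb E\,e^{-t\Pi_\zeta}\le t^{-\Omega}\,\mathbb E\big[P_K^{\gamma\Omega}\big]\prod_{i<K}B_i .$$
The variable $P_K$ is $\mathrm{Beta}(K,n+1-K)$. By the log-convexity of $\Gamma$,
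$$\mathbb E\big[P_K^{\gamma\Omega}\big]=\frac{\Gamma(K+\gamma\Omega)\,\Gamma(n+1)}{\Gamma(K)\,\Gamma(n+1+\gamma\Omega)}\le\frac{\Gamma(K+\gamma\Omega)}{\Gamma(K)}\,n^{-\gamma\Omega}.$$
Thus $\mathbb E\,e^{-t\Pi_\zeta}\le B(tn^\gamma)^{-\Omega}$. Markov's inequality with $t=\Omega/x$ gives
$$\mathbb P(\Pi_\zeta<x)\le B\Big(\frac{e\,x}{\Omega n^\gamma}\Big)^\Omega .$$
By (9), the right side equals $e^{-\ell}$ at $x=(n/\ell)^\gamma/\eta_\zeta$. ∎

**Lemma 7.** *For fixed $\zeta<\gamma$, we have $\eta_\zeta\to m_\zeta^{1+\gamma}J_\zeta^{-\gamma}/W_\zeta$ as $\ell\to\infty$.*

*Proof.* We use the notation of A.1. We have $\ell/K\to J$ and $\Omega/K\to W$. Stirling's formula and $m=1+\gamma W$ give
$$\log\frac{\Gamma(K+\gamma\Omega)}{\Gamma(K)}=\gamma\Omega\log K+K\big(m\log m-\gamma W+o(1)\big).$$
Next,
$$\log B_i-w_i\log K=\log u_i+(1-w_i)\log\frac{1-w_i}{u_i+\mu_i/K}-(1+\zeta)w_i\log u_i .$$
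This is bounded in absolute value by $C(1+|\log u_i|)$, since $0\le\mu_i/K\le\gamma u_i$. For $i=\lceil Ku\rceil$ with $u\in(0,1)$ fixed, (14) shows that the fraction tends to $u^{-1-\zeta}/y(u)$. Dominated convergence and (16) give
$$\frac1K\sum_{i<K}\big(\log B_i-w_i\log K\big)\to\int_0^1\big(-\zeta\log u-(1-w)\log y\big)\,du=-(1-W)\log m-(1-\zeta)W .$$
We add these estimates, using $J-\gamma W-(1-\zeta)W=-W$ and $m-1+W=(1+\gamma)W$. The result is
$$\frac{\ell+\log B}{\Omega}=(1+\gamma)\log(Km)-1+o(1).$$
Hence $\eta_\zeta\sim(Km)^{1+\gamma}/(KW\ell^\gamma)$, which proves the claim. ∎

**Lemma 8.** *Let $F\in\mathcal D_\xi$ and $\xi-1<\zeta<\gamma$. If $K\to\infty$ and $K/n\to0$, then $S_\zeta/a(K/n)\to\int_0^1w_\zeta(u)u^{\zeta-\xi}du$ in probability.*

*Proof.* Put $p=K/n$. Let $\pi_n$ be the measure with mass $(U_{(i)}-U_{(i+1)})/a(p)$ at $u_i$ for $i<K$. Then $S_\zeta/a(p)=\int c\,d\pi_n$, where $c(u)=u^{1+\zeta}w_\zeta(u)$.

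For fixed $u\in(0,1]$, we have $P_{\lceil Ku\rceil}/p\to u$ in probability. The convergence in (2) is locally uniform by monotonicity. So $\pi_n([u,1))\to z_\xi(u)$ in probability. Approximating $c$ uniformly by step functions on $[2^{-j_0},1]$, we get, for each fixed $j_0$,
$$\int_{[2^{-j_0},1)}c\,d\pi_n\to\int_{2^{-j_0}}^1w_\zeta(u)\,u^{\zeta-\xi}\,du\qquad\text{in probability.}$$

It remains to control the part near $0$. Given $\tau>0$, there is $H>1$ such that, for every $n$, the event
$$\{i/(Hn)\le P_i\le Hi/n\ \text{ for all }i\in[n]\}$$
has probability at least $1-\tau$. To see this, represent the $P_i$ as ratios of partial sums of exponential variables and use the strong law of large numbers.

Fix $\beta\in(\xi,1+\zeta)$. On this event, (11) gives, for large $n$ and all $j\ge0$,
$$\pi_n\big([2^{-j-1},2^{-j})\big)\le\frac{Q\big(2^{-j}p/(2H)\big)-Q\big(2H2^{-j}p\big)}{a(p)}\le C2^{j\beta}.$$
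The integral of $c$ over $(0,2^{-j_0})$ is then at most $C\sum_{j\ge j_0}2^{-j(1+\zeta-\beta)}$, which tends to $0$ as $j_0\to\infty$. ∎

**Proof of (i).** Let $p=4k/n$ and $r=\ell/(n\alpha)$. For a binomial variable $Z$, we have $\mathbb Ee^{tZ}\le\exp((e^t-1)\mathbb EZ)$. Taking $t=-1$ and $t=1$ gives
$$\mathbb P(P_k>p)\le e^{k-4k(1-1/e)}\le e^{-\ell},\qquad\mathbb P(P_{15k}<2p)\le e^{8k(e-1)-15k}\le e^{-\ell}.$$
So, with probability at least $1-2e^{-\ell}\ge1-\delta$,
$$U_{(1)}+\Delta\ge Q(p)+\big(Q(p)-Q(2p)\big)\frac{\rho}{\log(e+\rho)} .$$

For small $p$, (2) gives $Q(p)-Q(2p)\ge a(p)/C$. Since $p/\alpha\le8r$, (12) gives $Q(\alpha)-Q(p)\le Ca(p)r^\theta$. As $\rho=z_\gamma(1/r)$, (13) shows that $U_{(1)}+\Delta\ge Q(\alpha)$ once $\ell/n$ and $1/r$ are below some $\epsilon_F>0$.

If $\xi<0$, then $\theta=0$ and (12) also bounds $Q(0+)-Q(p)$. The threshold is then at least the right endpoint of $F$, so $\mathrm{FN}(\Delta)=0$.

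**Proof of (ii).** We may assume $\Delta<\infty$. Let $\bar K=\lfloor\sqrt{n\ell}\rfloor$, so that $\bar K\le np_0/2$. Chernoff's bound gives $\mathbb P(P_{\bar K}\ge p_0)\le e^{-np_0/8}\le e^{-\ell}$. Also $\mathbb P(P_1>\ell/n)\le e^{-\ell}$. By Lemma 6 and $|\Xi|\le1+L$, with probability at least $1-(L+3)e^{-\ell}=1-\delta$,
$$P_{\bar K}<p_0,\qquad P_1\le\ell/n,\qquad\eta_\zeta\Pi_\zeta\ge(n/\ell)^\gamma\ \text{ for all }\zeta\in\Xi .$$

On this event, (4) and the monotonicity of $s$ give $S_\zeta\ge s(P_1)\Pi_\zeta$ for every $\zeta\in\Xi$. Hence $\Delta\ge s(P_1)(n/\ell)^\gamma\rho$. If $P_1\le\alpha$, then $U_{(1)}\ge Q(\alpha)$ already. Otherwise,
$$Q(\alpha)-U_{(1)}=\int_\alpha^{P_1}s(v)v^{-1-\gamma}dv\le s(P_1)\int_\alpha^{\ell/n}v^{-1-\gamma}dv=s(P_1)(n/\ell)^\gamma\rho\le\Delta .$$

**Proof of (iii).** Under (6), we have $\ell\sim L$ and $\rho\sim z_\gamma(n\alpha/L)\to\infty$. By (2), $U_{(k)}-U_{(15k)}=O_{\mathbb P}(a(L/n))$. The second term in (10) therefore contributes $o_{\mathbb P}(\Delta_n^*)$.

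Fix $\zeta>\xi-1$ such that $\gamma-\zeta$ is a positive dyadic rational. Then $\zeta\in\Xi$ for large $n$, and $a(K_\zeta/n)\sim J_\zeta^{\xi}\,a(L/n)$. Lemmas 7 and 8 give, in probability,
$$\frac{\rho\,\eta_\zeta S_\zeta}{a(L/n)\,z_\gamma(n\alpha/L)}\to\frac{m_\zeta^{1+\gamma}}{J_\zeta^{\gamma-\xi}}\cdot\frac1{W_\zeta}\int_0^1w_\zeta(u)\,u^{\zeta-\xi}\,du .$$
By Lemma 1 and dominated convergence, the right side tends to $C^*(\xi,\gamma)$ as $\zeta\to\xi$. Choosing $\zeta$ close enough to $\xi$ proves (iii). ∎

### A.3 Proof of Theorem 3

We construct $G_n\in\mathcal C_\gamma(p_0)$ with a large $\alpha$-quantile, such that a sample from $F$ cannot rule out $G_n$ at level $\delta$. We then change measure, as in the converse part of Stein's lemma.

Here $m,y,W,J$ are those of A.1 with $\zeta=\xi$. Fix $\tau>0$ and put
$$p=\frac{L}{n(J+2\tau)},\qquad q(v)=s(v)\,v^{-1-\gamma}.$$

**Regularity of $q$.** By (4) and the monotonicity of $s$, we have $Q(vu)-Q(v)\le vq(v)z_\gamma(u)$ for every $u>0$ and small $v$. Divide by $a(v)$ and let $v\to0$. This gives $\liminf vq(v)/a(v)\ge z_\xi(u)/z_\gamma(u)$ for $u<1$, and $\limsup vq(v)/a(v)\le z_\xi(u)/z_\gamma(u)$ for $u>1$. Letting $u\to1$, we obtain
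$$vq(v)\sim a(v)\qquad\text{as }v\to0. \tag{17}$$
In particular, $q>0$ near $0$.

**The limiting alternative.** Fix a $C^2$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large constant $M$, let
$$\psi(u)=u+(m-1)\chi(u/M),\qquad1\le u\le2M .$$
We have $\psi'=1+O(1/M)$ and $u\psi''=O(1/M)$ uniformly. So $\psi$ is an increasing bijection from $[1,2M]$ to $[m,2M]$. Define $h$ on $(0,2M]$ by
$$h(t)=m\,z_\gamma(t/m)\quad(0<t\le m),\qquad h(\psi(u))=z_\xi(u)\quad(1\le u\le2M).$$
This is a decreasing $C^1$ bijection onto $[z_\xi(2M),\infty)$, with $h'(m)=-1$.

We claim that $-t^{1+\gamma}h'(t)$ is nondecreasing. It equals $m^{1+\gamma}$ for $t\le m$. At $t=\psi(u)$ it equals $\psi(u)^{1+\gamma}u^{-1-\xi}/\psi'(u)$, whose logarithmic derivative, multiplied by $u$, is
$$(1+\gamma)\frac{u\psi'}{\psi}-(1+\xi)-\frac{u\psi''}{\psi'} .$$
On $[1,M]$ this is at least $(1+\gamma)/m-(1+\xi)$, which is positive by Lemma 1. On $[M,2M]$ it is $\gamma-\xi+O(1/M)$. The claim follows for large $M$. At $t=2M$, the value of $-t^{1+\gamma}h'(t)$ is $(2M)^{\gamma-\xi}$.

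Let $\lambda=-(h^{-1})'$. This function is continuous and positive, and
$$\lambda(z_\xi(u))=\psi'(u)\,u^{1+\xi}\quad(1\le u\le2M),\qquad-\log\lambda(x)=\int_0^x\frac{(1+\gamma)\,dx'}{m+\gamma x'}\quad(x\ge0). \tag{18}$$

**The alternative $G_n$.** Put
$$a_n=(2M)^{1+\xi}\,p\,q(2Mp),\qquad b_n=Q(2Mp)-a_nz_\xi(2M).$$
By (17), $a_n\sim a(p)$. Let $G_n$ be the distribution with upper quantile function
$$Q_n(v)=b_n+a_nh(v/p)\quad(v<2Mp),\qquad Q_n(v)=Q(v)\quad(v\ge2Mp).$$
The function $Q_n$ is continuous at $2Mp$. On $(0,2Mp)$, the function $-v^{1+\gamma}Q_n'(v)$ is nondecreasing, with left limit $a_np^\gamma(2M)^{\gamma-\xi}=s(2Mp)$ at $2Mp$. Hence $G_n\in\mathcal C_\gamma(p_0)$ for large $n$.

**Bounding the likelihood ratio.** The measures $F$ and $G_n$ agree on $(-\infty,Q(2Mp)]$. Above this point both have densities, and that of $G_n$ is positive. Thus $F\ll G_n$. The value of $\log(dF/dG_n)$ at $Q(pu)$ is $0$ for $u\ge2M$, and for $u<2M$ it is
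$$\varphi_n(u)=\log\frac{a_n}{p\,q(pu)}-\log\lambda(x_n(u)),\qquad x_n(u)=\frac{Q(pu)-b_n}{a_n}.$$
By (2) and (17), $x_n(u)\to z_\xi(u)$ and
$$\varphi_n(u)\to\varphi(u)=(1+\xi)\log u-\log\lambda(z_\xi(u)).$$

We check that $|\varphi_n(u)|\le C(1+|\log u|)$ on $(0,2M)$ for large $n$. For the first term, this follows from (3) and (17). For the second, (12) gives
$$z_\xi(2M)\le x_n(u)\le Cu^{-\theta}. \tag{19}$$
If $\gamma>0$, then $|\log\lambda(x)|$ grows logarithmically in $x$ by (18). If $\gamma=0$, then $\theta=0$ and $x_n$ is bounded. The bound holds in both cases.

The log-likelihood ratio $Z_n$ of the sample is a sum of $n$ i.i.d. terms. Under $F$, its mean is $np\int_0^{2M}\varphi_n$ and its variance is at most $np\int_0^{2M}\varphi_n^2=O(np)$. Since $np\to\infty$, we get $Z_n/(np)\to\int_0^{2M}\varphi$ in probability.

We now compute this limit. For $u\le1$, (18) gives $-\log\lambda(z_\xi(u))=\int_u^1(1+\gamma)t^{-1-\xi}/y(t)\,dt$. By Fubini's theorem and (15),
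$$\int_0^1\varphi=-(1+\xi)+1+\xi(1-W)=-\xi W .$$
On $[1,2M]$, we have $\varphi=-\log\psi'=1-\psi'+O(M^{-2})$. Hence
$$\int_1^{2M}\varphi=m-1+O(1/M)=\gamma W+O(1/M).$$
The total is $J+O(1/M)$. Fix $M$ so large that it is less than $J+\tau$. Since $np(J+\tau)=L-\tau np$, we obtain
$$\mathbb P_F(Z_n\le L-\tau np)\to1 .$$

**Conclusion.** Let $T_n=U_{(1)}+\Delta_n'$. Validity under $G_n$ means $\mathbb P_{G_n}(T_n<Q_n(\alpha))\le e^{-L}$. Independent extra data do not change the likelihood ratio. Therefore
$$\mathbb P_F\big(T_n<Q_n(\alpha)\big)\le\mathbb P_F(Z_n>L-\tau np)+e^{L-\tau np}\,e^{-L}\to0 .$$

Since $\alpha/p\to0$, the regular variation of $a$ and $z_\gamma$ gives
$$Q_n(\alpha)-b_n=a_n\,m\,z_\gamma\Big(\frac{\alpha}{mp}\Big)\sim\Big(\frac{J}{J+2\tau}\Big)^{\gamma-\xi}\Delta_n^* .$$
With probability tending to one, $P_1<2Mp$, and then (19) gives
$$U_{(1)}-b_n\le Ca_n(p/P_1)^\theta=O_{\mathbb P}(a_nL^\theta).$$
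This bound is $o_{\mathbb P}(\Delta_n^*)$ by (13), because $L/(n\alpha)\ge L$. Consequently,
$$\Delta_n'\ge\Big[\Big(\frac{J}{J+2\tau}\Big)^{\gamma-\xi}-o_{\mathbb P}(1)\Big]\Delta_n^*$$
with probability tending to one. Taking $\tau$ small proves the lower bound. By Theorem 2(ii) it applies to $\Delta$, and Theorem 2(iii) gives the last claim. ∎

### A.4 Proof of Proposition 4

We use distributions of the form $\bar F_j(x)=\exp(-\int_0^xdt/\sigma_j(t))$ for $x\ge0$. Start with $\sigma_1\equiv1$, $t_1=0$ and $n_0=1$.

Suppose that $\sigma_j$ equals a constant $\kappa_j$ on $[t_j,\infty)$. For a given $n$, define $x_j$ by $\bar F_j(x_j)=1/(jn)$, and let $d_j=r_n^{1/(2j)}$. Choose $n=n_j>n_{j-1}$ so large that
$$x_j>t_j+1,\qquad\mathbb P_{F_j}(\Delta_n'\le d_j)\ge1-\frac1j,\qquad j\Big(1+\frac{d_j}{j\kappa_j}\Big)^j<r_n .$$
The last condition can be met because its left side is $O(r_n^{1/2})$ for fixed $j$. Put $t_{j+1}=x_j+d_j$. Let $\sigma_{j+1}$ be the continuous function that equals $\sigma_j$ on $[0,x_j]$, has slope $1/j$ on $[x_j,t_{j+1}]$, and is constant afterwards.

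The limit $\sigma$ of the $\sigma_j$ is positive and Lipschitz, so it defines a distribution $F$. Its slope tends to $0$ at infinity. Hence $\sigma(x+t\sigma(x))/\sigma(x)\to1$ locally uniformly in $t$, and $\bar F(x+t\sigma(x))/\bar F(x)\to e^{-t}$. This last property implies $F\in\mathcal D_0$ [3, Theorem 1.1.6].

Take $n=n_j$. Since $F$ and $F_j$ agree on $[0,x_j]$, the event $\{U_{(1)}\le x_j,\ \Delta_n'\le d_j\}$ has the same probability under both. This probability is at least $1-2/j$. On this event,
$$\mathrm{FN}(\Delta_n')\ge\bar F(x_j+d_j)=\frac1{jn}\Big(1+\frac{d_j}{j\kappa_j}\Big)^{-j}>\frac1{nr_n}=\alpha_n .$$
Letting $j\to\infty$ completes the proof. ∎

### A.5 Proof of Proposition 5

Let $\bar\Phi$ be the standard Gaussian survival function and $K=\lfloor\sqrt n\rfloor+1$. Put $v=Q(K/n)$, so that $\log v\sim\sqrt{\log n}$. We have
$$\hat\beta\le v+\frac1K\sum_{i\le n}U_i\mathbb 1(U_i>v),\qquad\mathbb E\big[U_1\mathbb 1(U_1>v)\big]=e^{1/2}\,\bar\Phi(\log v-1)\sim v\,\bar\Phi(\log v)=\frac{vK}{n}.$$
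Thus $\Delta_n'=O_{\mathbb P}(v\log n)$.

On the other hand, $\log U_{(1)}/\sqrt{2\log n}\to1$ in probability. It follows that
$$\log U_{(1)}\cdot\log\big(1+\Delta_n'/U_{(1)}\big)\to0\qquad\text{in probability.}$$
The Gaussian hazard rate at $t$ is equivalent to $t$ as $t\to\infty$. Hence $\bar F(U_{(1)}+\Delta_n')/\bar F(U_{(1)})\to1$ in probability. Finally, $n\bar F(U_{(1)})=nP_1$ converges in distribution to a standard exponential variable. ∎
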